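# Gradient Descent with a Large Constant Step Size Needs Doubly Exponential Time to Re-balance Multi-Pathway Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Lee (2026) argue that large-step Gradient Descent (GD) spreads a feature across the parallel pathways of a deep linear network. Their window of step sizes for this re-balancing widens like $\log L$ with the depth $L$. We prove that almost all of this window is unusable in polynomial time. Let $\gamma$ be the step size times the sharpness of a single-pathway minimum. For every large $\gamma$ in the window, GD from small random initialization has, with high probability, at most one active pathway at each of its first $\exp(\gamma e^{\gamma/2}/100)$ steps. At nearly all of these steps the output is close to zero. The exponent has the right order for the length of the resulting plateaus. An adaptive step size re-balances the same network in polynomial time.

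## 1. Introduction

A standard account of implicit bias says that GD cannot settle at a minimum sharper than $2/\eta$, so a larger step size $\eta$ selects a flatter solution. This account identifies the possible limits of training. It does not say how long GD takes to reach them.

Multi-pathway deep linear networks are a natural place to ask. Under gradient flow, one pathway takes each feature (Shi et al., 2022). Kim and Lee (2026) show that sharing a feature among $H$ pathways divides the sharpness by $H^{1-2/L}$, and they give a local mechanism by which oscillations promote sharing. They also derive a worst-case return (WCR) threshold $\gamma_{\rm WCR}(L)=\Theta(\log L)$, below which a dominant pathway survives every overshoot. They conclude that depth widens the range of re-balancing step sizes, and leave the global dynamics open.

We show that a pathway can survive an overshoot and still be lost for a doubly exponential time. This happens to the pathways one at a time, before any two of them meet. Our contributions are:

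- **A Lower Bound on Re-balancing Time.** Winner-takes-all persists for $\exp(\gamma e^{\gamma/2}/100)$ steps at every large admissible step size (Theorem 4.1).
- **The Cost of Depth and of Full Balance.** At a fixed fraction $\vartheta$ of the WCR threshold, re-balancing takes more than $\exp(L^\vartheta)$ steps. At the step size prescribed for full balance, it takes more than $\exp(e^H)$ steps (Corollary 4.2).
- **Tightness and the Role of the Schedule.** The exponent matches an upper bound on plateau length up to a constant factor (Proposition 4.3). An adaptive step size removes the delay (Proposition 5.1).

Thus, within a budget of $n$ steps, the sharpness reduction that stability can enforce at an admissible constant step size is $O(\log\log n)$, however large $H^{1-2/L}$ is.

## 2. Related Work

**Multi-Pathway Dynamics.** The closest work is Kim and Lee (2026), from which we take the model, its scalar reduction and the WCR threshold. They build on Shi et al. (2022) and Ghosh et al. (2025). Their contraction results need either a small overshoot or proximity to the balanced minimum. We bound from below the time needed to get near that minimum.

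**Chaos in Large-Step GD.** Chen et al. (2023) and Liang and Montúfar (2025) establish chaos in quadratic and factorized models. Hofmann (2026) derives the infinite-depth map $\sigma\mapsto\sigma e^{\gamma\sigma(1-\sigma)}$ of a single chain and studies it in the logarithmic coordinate that we also use. Our result concerns the joint law of many coupled chains at finite depth.

**Lower Bounds for GD.** Shamir (2019) and Hu et al. (2020) prove lower bounds exponential in depth. These arise from an exponentially small initial signal, or from a product that must change sign. Du et al. (2017) obtain exponential escape times on purpose-built landscapes. In our setting the sign is correct from the start and the initial plateau is left in polynomial time. The step size itself causes the delay.

**Transfer Operators.** Keller and Liverani (2009) and Bahsoun and Sélley (2021) use transfer operators to study expanding maps coupled by rare collisions. We borrow that viewpoint. We also use the classical distortion argument of Rényi (1957), with a position-dependent bound as is usual for intermittent maps (Liverani et al., 1999). Our maps have a critical point and interact at every step, so we prove all estimates directly.

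## 3. Problem Setup

### 3.1 Objective and Mode-Wise Dynamics

The network is $M=\sum_{h=1}^H W_{hL}\cdots W_{h1}$, with $H\ge2$ and $L\ge3$. We run GD on $\frac12\|M-M_\star\|_F^2$, where $M_\star$ is positive semidefinite and, after rescaling, has top eigenvalue $1$. As in Kim and Lee, $W_{h\ell}(0)=\alpha_h^{1/L}I$.

By induction, all layers of pathway $h$ equal one polynomial in $M_\star$. Their eigenvalue $a_h$ on the top mode obeys
$$a_h^+=a_h-\eta(\sigma-1)a_h^{L-1},\qquad \sigma_h=a_h^L,\qquad \sigma=\sum_h\sigma_h .$$
A single-pathway minimum has sharpness $S=L$. Put $\gamma=\eta S$ and $\theta=1-2/L$. While the $a_h$ are positive,
$$\sigma_h^+=\sigma_h\Big(1+\frac{\gamma}{L}(1-\sigma)\sigma_h^\theta\Big)^L. \tag{1}$$
We measure sharpness by $\lambda=S\sum_h\sigma_h^{1+\theta}$. At a minimum this is the nonzero Hessian eigenvalue of the mode. Its least value over minima is $\lambda^{\min}=SH^{-\theta}$.

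### 3.2 The Admissible Window

A step size is *return-safe* if, for $H=1$, every step from $a\in(0,1)$ to $a^+>1$ is followed by a step back into $(0,1)$. The supremum of return-safe $\gamma$ is $\gamma_{\rm WCR}(L)$. Kim and Lee's re-balancing window is
$$2<\gamma<\min\{2H^\theta,\ \gamma_{\rm WCR}(L)\}.$$
They predict full balance at the endpoint $\gamma=2H^\theta$, that is, at $\eta=2/\lambda^{\min}$.

### 3.3 Random Initialization and Re-balancing Time

The scales $\alpha_h$ are independent and uniform on $[\alpha,(1+\zeta)\alpha]$, where $\zeta\in[\alpha^{1/50},1]$ is arbitrary. The pathways may therefore start almost equal.

The *re-balancing time* $\tau$ is the first step at which $|\sigma-1|\le1/10$ and $\lambda\le S/2$. It asks only for a rough fit and half the single-pathway sharpness, at a single iterate.

## 4. A Doubly Exponential Lower Bound on Re-balancing

Proofs are deferred to Appendices A–D.

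### 4.1 Persistence of Winner-Takes-All

**Theorem 4.1 (Slow Re-balancing).** *There are absolute constants $\gamma_0$ and $C$ with the following property. Suppose $\gamma_0\le\gamma<\gamma_{\rm WCR}(L)$ and $0<\alpha\le(He^\gamma)^{-50}$, and set*
$$T=\exp\big(\gamma e^{\gamma/2}/100\big).$$

1. *With probability at least $1-\alpha^{1/50}$, at every step $t\le T$ at most one pathway has $\sigma_h(t)>\alpha^{2/5}$. On this event $\tau>T$.*
2. *With probability at least $1-1/\gamma$, we have $\sigma(t)\le2/\gamma$ at all but $H\gamma^C$ of the steps $t\le T$.*

The small initialization does not explain this delay, because the output first reaches $1/2$ within $2/\alpha$ steps (Appendix D.1). If $H\le e^{O(\gamma)}$, we may take $1/\alpha=e^{O(\gamma)}$, which is polynomial in $L$.

### 4.2 Three Stages of Training

The mechanism behind the theorem is as follows.

- **Stage 1: Overshoot.** One pathway leaves the origin ahead of the others and jumps past the target. A jump from near $1/2$ reaches about $e^{\gamma/4}/2$.
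- **Stage 2: Collapse.** The next step throws that pathway back toward the origin. In the infinite-depth map with $\gamma=8$, two steps send $1/2$ to $3.69$ and then to about $10^{-34}$.
- **Stage 3: Stall.** After a mild collapse the pathway tries again. Within $\gamma^{O(1)}$ attempts on average, it suffers a nearly worst-case collapse and disappears for more than $T$ steps.

Each pathway thus makes few attempts, at widely dispersed times, and two attempts are unlikely to overlap.

The difficulty is that the pathways share a residual, and chaos amplifies their weak interaction. We therefore compare densities instead of trajectories. After discarding a small amount of probability, the joint density of the pathways is bounded by that of $H$ independent chains, up to time $T$.

### 4.3 The Role of Depth

**Corollary 4.2 (Cost of the Window).**

1. *Fix $\vartheta\in(0,1)$ and let $L$ be sufficiently large. Take $H\le L$ and $\alpha=L^{-150}$. For every $\gamma\in[\vartheta\gamma_{\rm WCR}(L),\gamma_{\rm WCR}(L))$, we have $\tau>\exp(L^\vartheta)$ with probability at least $1-L^{-3}$.*
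2. *Let $H$ be sufficiently large, $L\ge2He^H$ and $\alpha=e^{-150H}$. Then $\eta=2/\lambda^{\min}$ is return-safe, and at this step size $\tau>\exp(e^H)$ with probability at least $1-e^{-3H}$.*

More generally, for large $n$ we have $T\ge n$ whenever $\gamma\ge2\log\log n$. A budget polynomial in $L$ therefore shrinks the window from $\Theta(\log L)$ to $O(\log\log L)$.

**Proposition 4.3 (Length of Plateaus).** *If $\gamma\ge\gamma_0$ and $L\ge\gamma e^{\gamma/2}$, then $\gamma<\gamma_{\rm WCR}(L)$. Take any positive initialization with $\sigma(0)\le1$. Once the output has reached $1/2$, it never stays below $1/2$ for more than $2H\exp(\gamma e^{\gamma/2}/2)$ consecutive steps.*

Suppose that the hypotheses of both Theorem 4.1 and Proposition 4.3 hold, with $1/\alpha=e^{O(\gamma)}$. Then, with probability at least $1-1/\gamma$, the longest such plateau has length $\exp(\Theta(\gamma e^{\gamma/2}))$.

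## 5. An Adaptive Step Size Removes the Delay (Role of Warm-up)

Kim and Lee suggest warm-up as a protection against sign flips above the WCR threshold. The next result shows that the schedule also matters below the threshold, where no sign flips occur.

**Proposition 5.1 (Fast Re-balancing).** *Let $5\le\gamma\le2H^\theta$, $\eta=\gamma/S$ and $0<\varepsilon\le1/10$. Suppose all $\alpha_h\ge\alpha$ and $\sum_h\alpha_h\le1/2$. There are adaptively chosen step sizes $\eta_t\le\eta$ that reach $|\sigma-1|\le\varepsilon$ and $\lambda\le(2+\varepsilon)/\eta$ within $O(\gamma^3\varepsilon^{-3}\alpha^{-1})$ steps.*

The schedule starts at $1/S$ and then tracks $2/\lambda(t)$, in the spirit of curvature-aware tuning (Roulet et al., 2024). Its analysis is a quantitative form of Kim and Lee's one-step contraction. In the setting of Corollary 4.2(1), with $\gamma\le2H^\theta$, it gives $\tau=L^{O(1)}$, while the constant step size needs more than $\exp(L^\vartheta)$ steps.

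## 6. Discussion

The WCR condition asks that the *per-layer* scale stay positive. Recovery time, however, is governed by the *end-to-end* scale, which is its $L$-th power. Depth raises the threshold because it spreads a collapse over more layers. It does not make the collapse milder.

Our result has several limits.

- It is asymptotic. We have not computed $\gamma_0$ or optimized the exponents, and there is no conflict with Kim and Lee's experiments on two or three pathways.
- It concerns their aligned, depth-balanced initialization.
- Proposition 4.3 bounds plateaus, not $\tau$. We make no claim about eventual convergence.
- We do not exclude that a smaller step size happens to reach a minimum flatter than stability requires.

## 7. Conclusion

In multi-pathway deep linear networks, a stable flat minimum and a return-safe step size do not make re-balancing efficient. For large $k$, an admissible constant step size that forces a $k$-fold reduction of sharpness needs at least $\exp(e^k)$ steps from small random initialization. An adaptive step size achieves that reduction in time polynomial in $k$ and $1/\alpha$.

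## Appendix A. The Deep Linear Chain in Logarithmic Coordinates

**Notation.** The constant $C$ is absolute and may change from line to line. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants, and $o(1)$ is uniform as $\gamma\to\infty$. We take $\gamma_0$ large enough for each estimate. Define
$$u(x)=\gamma e^{\theta x},\qquad \bar u=\min\{u,1\},\qquad y(x)=u(x)(1-e^x),\qquad \Lambda(y)=L\log(1+y/L).$$
In the coordinates $x_h=\log\sigma_h$, with $u_h=u(x_h)$, recursion (1) becomes
$$\Phi_h(x)=x_h+\Lambda\big(y(x_h)-b_h\big),\qquad b_h=u_h\sum_{k\ne h}e^{x_k}. \tag{2}$$

A single chain follows $f(x)=x+\Lambda(y(x))$. This map is defined for $x<x_\dagger$, where $y(x_\dagger)=-L$. Since $\Lambda(y)\le y$, both $f$ and $\Phi$ satisfy $u^+\le ue^{\theta u}$. Hence
$$1/u^+\ge 1/u-\theta . \tag{3}$$

Writing $D=1+y/L$, we have
$$y'=u\big(\theta-(1+\theta)e^x\big),\quad y''=u\big(\theta^2-(1+\theta)^2e^x\big),\quad f'=1+\frac{y'}{D},\quad f''=\frac{y''}{D}-\frac{y'^2}{LD^2}.$$

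Let $v=\max_{x\le0}f(x)$. For $\gamma>1$ we have $f<0$ on $(0,x_\dagger)$, so return-safety means $v<x_\dagger$. As $\gamma$ grows, $v$ increases and $x_\dagger$ decreases, both continuously. Thus $v<x_\dagger$ is equivalent to $\gamma<\gamma_{\rm WCR}(L)$.

Evaluating $f$ at $-\log2$ gives $e^v\ge\frac12(1+\gamma/12)^3$. Return-safety therefore forces $L>-y(v)\ge\gamma(e^v-1)\ge\gamma^3$.

**Lemma A.1 (Geometry of the Chain).** *Let $\gamma\ge\gamma_0$ and $L\ge\gamma^3$.*

*(a) The map $f$ has a unique critical point $x_c$. It maps $(-\infty,x_c)$ and $(x_c,x_\dagger)$ diffeomorphically onto $(-\infty,v)$, with inverses $g_+$ and $g_-$. Moreover,*
$$v=\gamma/4-\log2+o(1),\qquad -y(v)=(1/4+o(1))\gamma e^{\gamma/2}.$$

*(b) The interval $Z=\{f>v-1\}$ lies in $(-\log3,0)$. On $Z$ we have $-f''\asymp\gamma$ and $|f'|\asymp\sqrt{\gamma(v-f)}$. For $0<s\le1$, the interval $\{f>v-s\}$ has length $\asymp\sqrt{s/\gamma}$.*

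*(c) Outside $Z$, we have $1/|f'|\le1-\bar u/5$ and $|f''|/f'^2\le C\bar u$.*

*(d) For $x\le x_c$, we have $u/3\le f(x)-x\le u$ and $f'\le1+u$.*

*(e) If $v-1<x<x_\dagger$, then $u(f(x))\le T^{-3}$.*

*Proof.* For $x\le0$ we have $0\le y\le\gamma$. Therefore $\Lambda(y)=y(1+O(\gamma^{-2}))$ and
$$f'=1+u\big(1-2e^x+O(\gamma^{-2})\big),\qquad f''=u\big(1-4e^x+O(\gamma^{-2})\big).$$
We consider three ranges.

*Range $e^x\le1/3$.* Here $f'\ge1+u/4$ and $|f''|\le2u$. Since $(1+u/4)^2\ge\max\{1,u\}$, (c) holds.

*Range $1/3\le e^x\le1$.* Here $-f''\asymp\gamma$ and $f=x+\gamma e^x(1-e^x)+O(1/\gamma)$. So there is one critical point, with $e^{x_c}=1/2+o(1)$ and $v=\gamma/4-\log2+o(1)$. At both endpoints $f<v-1$. Integrating $f''$ gives $|f'|\asymp\gamma|x-x_c|$ and $v-f\asymp\gamma(x-x_c)^2$. This proves (b). Outside $Z$ it gives $f'^2\ge\gamma/C$, and hence (c).

*Range $0\le x<x_\dagger$.* Here $D\le1$, $ue^x\le-y'\le2ue^x$ and $|y''|\le4ue^x$. Thus $-f'\ge ue^x/(2D)\ge\gamma/2$ and $|f''|/f'^2\le16/\gamma+16/L$. This completes (c).

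Part (a) follows because $f\to-\infty$ at both ends of its domain. Part (d) follows from $1-e^x\ge1/2-o(1)$, $y'\le u$ and $D\ge1$.

For (e), monotonicity gives $f(x)\le v-1+y(v-1)$, and
$$-y(v-1)=(1+o(1))\,\frac{\gamma e^{\gamma/2}}{4e^2}.$$
Since $4e^2<30$, we get $\log u(f(x))\le-\gamma e^{\gamma/2}/30\le-3\log T$. ∎

**Lemma A.2 (Positivity).** *If $v<x_\dagger$, the set where all $a_h>0$ and $\sigma\le e^v$ is invariant under GD.*

*Proof.* Note that $u_h\le u(\log\sigma)$. If $\sigma\le1$, no $a_h$ decreases, and $\log\sigma^+\le f(\log\sigma)\le v$. If $1<\sigma\le e^v$, then $u_h(\sigma-1)\le-y(v)<L$, so each $a_h$ decreases and stays positive. ∎

## Appendix B. A Comparison Chain

Assume the hypotheses of Theorem 4.1, and put
$$B=\alpha^{-1/50}\ge He^\gamma,\qquad \delta=B^{-4},\qquad \beta=B^{-20}=\alpha^{2/5},\qquad u_0=\gamma\alpha^\theta\le B^{-48}.$$
Initially $u_h\le2u_0$. If $u_0\le1/(4T)$, then (3) gives $u_h\le4u_0$ up to time $T$, and the theorem is immediate. From now on we assume $u_0>1/(4T)$, so that
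$$B^{48}\le4T. \tag{4}$$

### B.1 Construction

We first remove the critical point. Let $\hat g_\pm=g_\pm$ on $(-\infty,v-\delta]$, and continue these functions to all of $\mathbb R$ by
$$\hat g_\pm'(w)=g_\pm'(v-\delta)\,e^{-(w-v+\delta)/\delta}\qquad(w>v-\delta).$$
The continuation covers a length $\delta|g_\pm'(v-\delta)|$. By concavity of $f$ on $Z$, this is at most $|x_c-g_\pm(v-\delta)|$. So the two ranges stay on opposite sides of $x_c$.

Let $\hat f$ be the common inverse of $\hat g_+$ and $\hat g_-$. It agrees with $f$ wherever $f\le v-\delta$. An orbit of $\hat f$ ends when it reaches a point outside the two ranges. By Lemma A.1(b,c), almost everywhere,
$$|\hat g_\pm'|\le C/\delta,\qquad |\hat g_\pm''/\hat g_\pm'|\le C/\delta. \tag{5}$$

Each $x_h(0)$ has density $e^x/(\zeta\alpha)\le2B$ on $[p,p']=[\log\alpha,\log((1+\zeta)\alpha)]$. Extend this density to a continuous positive function $\phi_0$ by prescribing the slope of $\log\phi_0$:

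| Interval | $(-\infty,p)$ | $(p',p'+1)$ | $(p'+1,v-\delta)$ | $(v-\delta,\infty)$ |
|---|---|---|---|---|
| Slope | $B^2$ | $-B^2$ | $-3$ | $-1/\delta$ |

Push $\phi_0$ forward under $\hat f$:
$$\phi_{t+1}=P\phi_t,\qquad P\phi=\sum_\pm|\hat g_\pm'|\;\phi\circ\hat g_\pm .$$
Then $\int\phi_t\le\int\phi_0\le1+5/B$. Consequently,
$$\Big(\int\phi_t\Big)^j\le2\qquad(0\le j\le H). \tag{6}$$

### B.2 Regularity of the Densities

**Lemma B.1 (Distortion).** *There are absolute constants $K_0,K_1$ such that $|(\log\phi_t)'|\le K$ almost everywhere, for all $t$, where*
$$K(x)=\begin{cases}K_0+\beta/u(x),&x\le v-1,\\ K_1/\delta,&x>v-1.\end{cases}$$

*Proof.* Each $\phi_t$ is positive and locally Lipschitz. The claim holds at $t=0$ if $K_0\ge3$ and $K_1\ge1$, because $\beta/u\ge\beta/(6u_0)\ge B^2$ on $(-\infty,p'+1]$.

For the induction step it suffices to treat each summand of $P\phi_t$. With $x=\hat g_\pm(w)$, its logarithmic derivative at $w$ is bounded in absolute value by
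$$E=K(x)|\hat g_\pm'(w)|+|\hat g_\pm''(w)/\hat g_\pm'(w)| .$$

*Case $w>v-1$.* Then $x\in Z$, so $K(x)\le K_0+1$. By (5), $E\le C(K_0+2)/\delta$. This determines $K_1$ once $K_0$ is chosen.

In the other cases $x\notin Z$, and $E=K(x)/|f'(x)|+|f''(x)|/f'(x)^2$.

*Case $w\le v-1<x$.* By Lemma A.1(c,e) and (4),
$$E\le K_1/\delta+C\le\beta T^3\le\beta/u(w).$$

*Case $w,x\le v-1$.* Write $u=u(x)$. We claim that
$$\frac1{u|f'(x)|}\le\frac1{u(w)}+C\bar u .$$
For $u\ge1$ this is clear. For $u<1$ we have $e^x\le u$ and $f'=1+\theta u+O(u^2)$, with $f'\ge1$. The left side is then $1/u-\theta+O(u)$, and (3) proves the claim. Lemma A.1(c) now gives
$$E\le K_0-K_0\bar u/5+\beta/u(w)+C\bar u,$$
with $C$ independent of $K_0$. Choose $K_0\ge5C$. ∎

### B.3 Each Chain Makes Few Attempts

Let $N=\{f>v-\delta\}\cup(v-\delta,\infty)$. Its complement consists of two intervals, one on each side of $x_c$.

**Lemma B.2 (Occupation Bounds).** *With sums over $0\le t\le2T$,*
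$$\sum_t\int_{u\ge1}\phi_t\le\gamma^C,\qquad \sum_t\int\bar u\,\phi_t\le e^\gamma,\qquad \sum_t\int_N\phi_t\le C\sqrt\delta .$$

*Proof.* Two steps after visiting $Z$, an orbit of $\hat f$ has either ended or has $1/u\ge T^3$, by Lemma A.1(e). By (3), it cannot return to $Z$ by time $2T$. Each orbit thus visits $Z$ at most once in this period, and
$$\sum_t\int_Z\phi_t\le2. \tag{7}$$

*First bound.* The interval $J=\{x\le0:u\ge1\}$ contains $Z$ and has length at most $2\log\gamma$. On $J$ we have $K\le K_0+1$, so
$$\int_J\phi_t\le\gamma^{2K_0+2}\,\frac{|J|}{|Z|}\int_Z\phi_t\le\gamma^C\int_Z\phi_t .$$
If $u(x)<1$ or $0<x<x_\dagger$, then $f(x)<0$. Hence every visit to $(0,\infty)$ after time $0$ immediately follows a visit to $J$. Now apply (7).

*Second bound.* Split an orbit into maximal runs with $u<1$. There is at most one more run than there are visits to $\{u\ge1\}$. During a run, each step increases $x$ by at least $u/3$. The set $\{1/T\le u<1\}$ has length $\theta^{-1}\log T$, so the values of $u$ in this range sum to at most $4\log T$ per run. The values $u<1/T$ sum to at most $3$ over the whole period. The total is therefore at most $\gamma^C\log T\le e^\gamma$.

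*Third bound.* On $Z$, the function $\phi_t$ varies by a bounded factor. Also $|\{f>v-\delta\}|\le C\sqrt\delta\,|Z|$. So (7) handles the first part of $N$. Every visit to the second part after time $0$ immediately follows a visit to the first. At time $0$ the second part has mass at most $2Be^{-B^2}\le\sqrt\delta$. ∎

### B.4 Attempts Are Dispersed in Time

**Lemma B.3 (Rare Overlaps).** *Let $A_t=\int_{u>\beta}\phi_t$. Then $H^2\sum_{t\le T}A_t^2\le CB^{-4}$.*

*Proof.* Put $\kappa=12B^{-46}$. We first show that $P\phi_0\ge e^{-\kappa}\phi_0$, using only the branch $\hat g_+$.

Let $w\le v-\delta$, $x=g_+(w)$ and $u=u(x)$. By Lemma A.1(d), $P\phi_0(w)\ge e^{-u}\phi_0(x)$ and $u/3\le w-x\le u$.

- If $x\le p'+1$, then $u\le6B^{-48}$ and $\phi_0(x)\ge e^{-B^2u}\phi_0(w)$.
- If $x>p'+1$, then $\phi_0(x)=e^{3(w-x)}\phi_0(w)\ge e^u\phi_0(w)$.

Both cases give the inequality.

For $w>v-\delta$, the functions $\hat g_+'$ and $\phi_0$ decay at the same exponential rate. Moreover, $g_+'(v-\delta)\ge1/(1+\gamma)$ and
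$$\phi_0(\hat g_+(w))\ge\phi_0(0)=e^{3(v-\delta)}\phi_0(v-\delta).$$
So $P\phi_0(w)\ge\phi_0(w)$ there.

Since $P$ is linear and positive, $\phi_{t+1}\ge e^{-\kappa}\phi_t$ for every $t$. Thus $A_s\ge A_t/e$ for $t\le s\le t+1/\kappa$, and $1/\kappa\le T$ by (4). Lemma B.2 gives $\sum_{s\le2T}A_s\le e^\gamma/\beta$. Hence $A_t\le e\kappa\,e^\gamma/\beta$ for $t\le T$, and
$$H^2\sum_{t\le T}A_t^2\le e\kappa\,(He^\gamma/\beta)^2\le12e\,B^{-4}. \qquad\blacksquare$$

## Appendix C. Domination by Independent Chains

### C.1 One Step of GD

Let $G\subset\mathbb R^H$ be the set where no coordinate lies in $N$ and at most one $u_h$ exceeds $\beta$. Define
$$R(x)=\sum_h\bar u(x_h)\le H,\qquad \chi=\mathbf 1_G\,(1-B^{-4}R)\in[0,1],\qquad \pi_t(x)=\prod_h\phi_t(x_h).$$

**Lemma C.1 (Decoupling).** *For every $t$ and every measurable $F\ge0$,*
$$\int_G(F\circ\Phi)\,\chi\,\pi_t\le\int F\,\pi_{t+1}.$$

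*Proof.* We write $\Phi$ as a near-identity map followed by $H$ copies of $\hat f$. The estimates are made on the larger set $G'$, defined like $G$ with $2\beta$ in place of $\beta$.

*Size of the coupling.* On $G'$, each $x_h\le v$. Hence $e^{x_h}\le u_h\le e^\gamma\bar u(x_h)$ and $|y'(x_h)|\le B$. For $h\ne k$, one of $u_h,u_k$ is at most $2\beta$, so $u_hu_k\le2\beta e^\gamma R$. Therefore
$$b_h\le2\beta BR\le2B^{-18},\qquad b_h/u_h\le BR,\qquad \sum_k|\partial_kb_h|\le2b_h. \tag{8}$$

On $(0,x_\dagger)$ we have $(\log(-y))'\ge1$. Since $x_h\le v-\delta<x_\dagger-\delta$, it follows that $D(x_h)\ge1-e^{-\delta}\ge\delta/2$. So $\Lambda'\le4/\delta$ and $|\Lambda''|\le16/\delta^2$ between $y(x_h)-b_h$ and $y(x_h)$. From (2),
$$0\le f(x_h)-\Phi_h\le\frac{4b_h}\delta,\qquad \sum_k\big|\partial_k\Phi_h-f'(x_h)\mathbf 1_{k=h}\big|\le\frac{CBb_h}{\delta^2}. \tag{9}$$

*The near-identity map.* By (9), $\Phi_h\le v-\delta$. We may thus define $\Psi_h=g_\pm(\Phi_h)$, using the branch whose range contains $x_h$. Then $\Phi_h=\hat f(\Psi_h)$. By (5) and (9),
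$$|\Psi_h-x_h|\le Cb_h/\delta^2\le CB^{-10}, \tag{10}$$
and
$$g_\pm'(\Phi_h)f'(x_h)=\frac{g_\pm'(\Phi_h)}{g_\pm'(f(x_h))}=1+O(b_h/\delta^2).$$
In the maximum row sum norm, the Jacobian $\nabla\Psi$ therefore satisfies
$$\|\nabla\Psi-I\|\le CB\max_hb_h/\delta^3\le CB^{-6}R\le1/2 .$$
Every eigenvalue of $\nabla\Psi$ is within $CB^{-6}R$ of $1$. Hence $|\det\nabla\Psi|\ge1-CB^{-5}R$.

*Injectivity on $G$.* Suppose $x,x'\in G$ and $\Psi(x)=\Psi(x')$. Then $x_h$ and $x_h'$ lie in the same interval of $\mathbb R\setminus N$. By (10) they differ by at most $CB^{-10}$. So the segment from $x$ to $x'$ lies in $G'$, and the bound $\|\nabla\Psi-I\|\le1/2$ forces $x=x'$.

*Comparison of densities.* Between $x_h$ and $\Psi_h$ we have $K\le C/\delta+2\beta/u_h$. By Lemma B.1, (8) and (10),
$$|\log\phi_t(\Psi_h)-\log\phi_t(x_h)|\le C\Big(\frac{b_h}{\delta^3}+\frac{\beta b_h}{u_h\delta^2}\Big)\le CB^{-7}R .$$
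Summing over $h$ and using the determinant bound gives, on $G$,
$$(\pi_t\circ\Psi)\,|\det\nabla\Psi|\ge(1-B^{-4}R)\,\pi_t=\chi\pi_t .$$
Multiply by $F\circ\Phi$ and change variables by the injective map $\Psi$. The lemma follows, because applying $\hat f$ in each coordinate pushes $\pi_t$ forward to $\pi_{t+1}$. ∎

### C.2 Proof of Theorem 4.1

Let $x(t)$ be the GD trajectory, which is defined for all $t$ by Lemma A.2. Put $Q_t=\prod_{s<t}\chi(x(s))$. The density of $x(0)$ is at most $\pi_0$. By Lemma C.1 and induction,
$$\mathbb E\big[Q_tF(x(t))\big]\le\int F\,\pi_t\qquad\text{for all }F\ge0. \tag{11}$$

Let $Q=Q_{\lfloor T\rfloor+1}$. Telescoping gives $1-Q=\sum_{t\le T}Q_t\,(1-\chi(x(t)))$. Apply (11), then a union bound with (6), then Lemmas B.2 and B.3:
$$\begin{aligned}\mathbb E[1-Q]&\le2\sum_{t\le T}\Big(H^2A_t^2+H\int_N\phi_t+B^{-4}H\int\bar u\,\phi_t\Big)\\&\le C\big(B^{-4}+HB^{-2}+B^{-3}\big)\le1/B .\end{aligned}$$
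The last step uses $H\le e^{-\gamma}B$.

*Part 1.* With probability at least $1-1/B$ we have $Q>0$, and then $x(t)\in G$ for all $t\le T$. On $G$, all pathways but one satisfy $\sigma_h\le u_h\le\beta$. If also $\sigma\ge0.9$, the largest $\sigma_h$ is at least $0.8$, so $\lambda\ge0.64S$. Hence $\tau>T$.

*Part 2.* Let $n$ count the steps $t\le T$ with $\max_hu_h\ge1$. Since $Q\le Q_t$, (11) and Lemma B.2 give $\mathbb E[Qn]\le2H\gamma^C$. For $n_0=4H\gamma^{C+1}$,
$$\Pr[Q=0\text{ or }n>n_0]\le\mathbb E[1-Q]+\mathbb E[Qn]/n_0\le1/\gamma .$$
At an uncounted step in $G$, each $\sigma_h\le u_h/\gamma$. Thus $\sigma\le(1+H\beta)/\gamma\le2/\gamma$. ∎

## Appendix D. Remaining Proofs

### D.1 Proof of Proposition 4.3

While $\sigma<1/2$, Bernoulli's inequality in (1) gives $\sigma_h^+\ge\sigma_h(1+\sigma_h)$. So $1/\sigma_h$ falls by at least $1/2$ per step. A stretch with $\sigma<1/2$ that starts with some $\sigma_h\ge s$ therefore lasts at most $2/s$ steps. In particular, the initial plateau lasts at most $2/\alpha$ steps.

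Now let $L\ge\gamma e^{\gamma/2}$. Lemma A.1(a) gives $-y(v)\le\gamma e^{\gamma/2}/3\le L/3$. Hence $v<x_\dagger$, so $\gamma<\gamma_{\rm WCR}(L)$ and Lemma A.2 applies.

The output can decrease only from above $1$. Since $\Lambda(-z)\ge-3z/2$ for $0\le z\le L/3$, such a step divides it by at most $\exp(\gamma e^{\gamma/2}/2)$. Every later stretch thus starts with some $\sigma_h\ge H^{-1}\exp(-\gamma e^{\gamma/2}/2)$. ∎

### D.2 Proof of Corollary 4.2

For part 1, write $\Gamma=\gamma_{\rm WCR}(L)$. Proposition 4.3 gives $\Gamma e^{\Gamma/2}\ge L$ for large $L$. Hence $\gamma\ge\gamma_0$ and
$$\gamma e^{\gamma/2}\ge\vartheta\,\Gamma^{1-\vartheta}\big(\Gamma e^{\Gamma/2}\big)^\vartheta\ge100L^\vartheta .$$
Return-safety gives $L>-y(v)\ge e^{\gamma/2}$. So $He^\gamma\le L^3$, and Theorem 4.1 applies.

For part 2, we have $\gamma=2H^{1-2/L}=2H-o(1)$ and $\gamma\le2H$. Therefore $100e^H\le\gamma e^{\gamma/2}\le L$ and $He^\gamma\le e^{3H}$. Apply Proposition 4.3 and Theorem 4.1. ∎

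### D.3 Proof of Proposition 5.1

Write $\gamma_t=\eta_tS$, $r=\sigma-1$ and $\mu=\lambda/S$. Let $\rho=c\varepsilon/\gamma$, for a small absolute constant $c$. We use Kim and Lee's coordinates $q_h=\sigma_h^{-\theta}$ and the gap $\Delta=q_{\max}-q_{\min}$.

*Approach.* Take $\gamma_t=1$ until the output reaches $1-\rho$, shortening the last step to land there exactly. Each full step gives $\sigma_h^+\ge\sigma_h(1+\rho\sigma_h)$, and so lowers $1/\sigma_h$ by at least $\rho/2$. This stage takes $O(1/(\rho\alpha))$ steps and ends with $\Delta\le1/\alpha$.

*Oscillation.* Suppose $|r|=\rho$. If $\gamma\mu\le2+\varepsilon$, we are done. Otherwise, (1) shows that a step $\gamma'\le\gamma$ gives
$$r^+/r=1-\gamma'\mu\,(1+O(\gamma\rho)).$$
This exceeds $-1$ at $\gamma'=1$, because $\mu\le(1+\rho)^2$. It is below $-1$ at $\gamma'=\gamma$. By continuity we can choose $\gamma_t\in[1,\gamma]$ with $r^+=-r$.

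This step sends every $q_h$ to $F(q_h)$, where $F(q)=q(1-w)^{2-L}$ and $w=\gamma_tr/(Lq)$. Direct differentiation gives
$$F'(q)=\frac{1-(L-1)w}{(1-w)^{L-1}}=1-(L-1)(L-2)\int_0^w\frac{s\,ds}{(1-s)^L}.$$
On $[q_{\min},q_{\max}]$, the quantity $L|w|\le2\gamma\rho$ is small. Hence $0<F'(q)\le1-c'\rho^2/q^2$ for an absolute $c'>0$. The gap therefore falls by at least $c'\rho^2(1/q_{\min}-1/q_{\max})$.

Using $\gamma\le2H^\theta$,
$$\frac1{q_{\min}}-\frac1{q_{\max}}\ge\frac\mu\sigma-\Big(\frac\sigma H\Big)^\theta\ge\frac{2+\varepsilon}{\gamma(1+\rho)}-\frac{2(1+\rho)}\gamma\ge\frac\varepsilon{2\gamma}.$$
Each step thus keeps $|r|=\rho$ and lowers $\Delta$ by at least a constant times $\varepsilon^3/\gamma^3$. Since $0\le\Delta\le1/\alpha$, this stage ends within $O(\gamma^3\varepsilon^{-3}\alpha^{-1})$ steps. ∎
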